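\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bI}{\mathbf{I}_n}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\tQ}{\tilde{\mathbf{Q}}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bell}{\boldsymbol{\ell}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bpsi}{\boldsymbol{\psi}}

\begin{document}

\title{Sharp Convergence Rates\\ for Asynchronous Gossip Ranking}
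\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust statistics on a decentralized network often require each node to learn the rank of its own observation. The gossip algorithm \textit{Asynchronous} \textsc{GoRank} does this with constant memory, and van Elst, Colin and Cl\'emen\c{c}on bounded its expected error in terms of the spectral gap of the network. We determine the best possible non-increasing error bound, up to universal constants, for every connected graph, edge distribution, node and time horizon, and for extreme as well as central ranks. The answer is read off a single column of the resolvent of the Laplacian. On a network of $n$ nodes, its leading term is smaller than the known bound by a factor of order at least $\sqrt n$, and of order $n$ on a cycle. We also obtain a Bernstein-type deviation inequality, the sharp rate for randomly assigned data, and the exact asymptotic constant. The latter explains why the asynchronous algorithm outperforms the synchronous one in experiments. As an application, asynchronous gossip estimates of trimmed means converge geometrically, at an explicit rate.
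\end{abstract}

\pagestyle{plain}

\section{Introduction}

Sensor networks and other systems of connected devices produce data that are often too costly to collect in one place. Gossip algorithms process such data through repeated exchanges between neighbors, and they are well understood when the target is an average \cite{boyd}. A few faulty devices are enough to ruin an average, however. Statistics built on ranks, such as trimmed means and the Wilcoxon statistic, resist this kind of contamination. Their cost in a decentralized system depends on how quickly the nodes can learn their ranks.

Van Elst, Colin and Cl\'emen\c{c}on introduced \textsc{GoRank} for this task \cite{sync}. Copies of the observations travel through the network by random swaps, a mechanism developed for $U$-statistics in \cite{pelckmans,colin15}, and each node compares its own value with the copies it receives. The same authors then analyzed the asynchronous version \cite{async}. Their main theorem states that, after $t$ iterations, the estimate $R_k(t)$ of the rank $r_k$ satisfies
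\begin{equation}\label{eq:old}
\E|R_k(t)-r_k|\le \mathcal O\big(1/\sqrt{ct}\big)\cdot\sigma_n(r_k).
\end{equation}
Here $c$ is the spectral gap, $\sigma_n(r)=n^{3/2}\phi((r-1)/n)$ and $\phi(u)=\sqrt{u(1-u)}$. The constant produced by their proof contains a further factor $\sqrt n$ \cite[Lemma~1]{async}. The synchronous bound \cite[Theorem~2]{sync} also has the form \eqref{eq:old}, and the more recent error bounds for $U$-statistics \cite{colin26} likewise rest on the spectral gap. We know of no sharper guarantee for \textsc{GoRank} and of no lower bound on its error. Moreover, the asynchronous version is the faster one in the experiments of \cite{async}, which the bounds there do not explain.

We resolve these questions by viewing the copies smaller than a given observation as the particles of a symmetric exclusion process. The rank estimate is then a randomly sampled occupation time. For exclusion on $\mathbb Z^d$ in continuous time, occupation times obey central limit theorems \cite{kipnis}, large deviation estimates \cite{landim} and concentration inequalities \cite{redig}. We borrow two ideas from this literature: the domination of exponential moments by those of independent particles \cite{landim}, \cite[Proposition~1.2.1]{gdhm}, and the martingale decomposition of \cite{kv}. We also use the triangle inequality of Chebotarev and Shamis for the resolvent of a Laplacian \cite{cs}. What is new is a two-sided estimate, with universal constants, that covers arbitrary finite graphs, worst-case initial data and times well before mixing.

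The paper makes the following contributions.

\noindent $\bullet$ We give an explicit upper bound on the error of \textit{Asynchronous} \textsc{GoRank}, in expectation and with high probability. The bound in expectation is attained, up to a universal constant, in every time window $[t,2t]$.

\noindent $\bullet$ We find the sharp rate when the data are assigned to the nodes at random. It can be much faster than the worst-case rate.

\noindent $\bullet$ We compute the limit of $\sqrt t\,\E|R_k(t)-r_k|$ for every dataset, and show that it never exceeds its synchronous counterpart.

\noindent $\bullet$ We deduce a geometric rate for asynchronous estimation of rank-based statistics. For trimmed means, the bound on the expected error in \cite{async} is of order $1/\sqrt t$ and is proved in the synchronous setting.

Section~\ref{sec:prelim} fixes the notation and the model. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:exact} treats random assignments and exact constants. Section~\ref{sec:stat} turns to rank-based statistics, and Section~\ref{sec:ex} to specific topologies. The remaining proofs are in the technical appendix.

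\section{Preliminaries}\label{sec:prelim}

We first describe the model and the quantities that govern our bounds.

\paragraph{Notation} Vectors and matrices are in boldface, and $[n]=\{1,\dots,n\}$. We write $\be_k$ for the canonical basis vectors of $\mathbb R^n$, $\one_A$ for the indicator vector of $A\subseteq[n]$, $\one_n$ for the all-ones vector, and $\bJ=\one_n\one_n^\top/n$. The Euclidean norm is $\|\cdot\|$. The norm $\|\bx\|_{(m)}$ is the sum of the $m$ largest values among $|x_1|,\dots,|x_n|$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

\paragraph{Setup} Let $\mathcal G=([n],E)$ be a connected graph with $n\ge3$; it may be bipartite. Node $k$ holds $X_k\in\mathbb R$, and the observations are distinct. Each iteration activates one edge, independently of the past, and edge $e$ is chosen with probability $p_e>0$. The distribution $(p_e)$ is arbitrary, so the clock model of \cite{async} is included. We set $p_{ij}=0$ for non-edges, and
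\[
\bL=\sum_{\{i,j\}\in E}p_{ij}(\be_i-\be_j)(\be_i-\be_j)^\top,\qquad \bW=\bI-\bL .
\]
Node $k$ is active with probability $p_k=L_{kk}$. We denote by $c$ the second smallest eigenvalue of $\bL$ and by $\bL^+$ its pseudo-inverse.

\paragraph{Decentralized Estimation of Ranks} Node $k$ seeks $r_k=1+\sum_l\mathbb I_{\{X_k>X_l\}}$. We call
\[
m_k=\min(r_k-1,\;n-r_k+1)\le n/2
\]
the \emph{depth} of $X_k$. Since $\sigma_n(r_k)=\sqrt{nm_k(n-m_k)}$, the bound \eqref{eq:old} depends on the data only through the depth. The network will enter our bounds through the vector
\[
\bq_k(t)=(\bI+t\bL)^{-1}\be_k-\one_n/n .
\]
It is the deviation from uniformity of a random walk started at $k$ and stopped at a geometric time of mean $t$. Define
\begin{gather*}
\gamma_k(t)=\be_k^\top\bq_k(t),\qquad \beta_{k,m}(t)=\|\bq_k(t)\|_{(m)},\\
\Lambda_{k,m}(t)=\beta_{k,m}(t)+\sqrt{\tfrac mn\,\gamma_k(t)},\qquad
\tau_k=\tfrac{n}{n-1}L^+_{kk}.
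\end{gather*}
The function $\Lambda_{k,m}$ is non-increasing, and $\tau_k\le1/c$ (Lemma~\ref{lem:prop}).

\section{Sharp Rates for Asynchronous Distributed Ranking}\label{sec:main}

This section shows that the worst-case error of \textit{Asynchronous} \textsc{GoRank} is governed by $n\Lambda_{k,m}(t)$. The procedure, recalled in Algorithm~\ref{alg:gorank}, is unchanged from \cite{async}.

\begin{algorithm}[htbp]
\caption{Asynchronous GoRank \cite{sync,async}}
\label{alg:gorank}
\begin{algorithmic}[1]
\STATE \textbf{Init:} $Y_k\gets X_k$, $C_k\gets0$, $N_k\gets0$, $R_k\gets1$ for all $k$.
\FOR{$t=1,2,\dots$}
\STATE Activate an edge $\{i,j\}$ drawn from $(p_e)$.
\FOR{$k\in\{i,j\}$}
\STATE $C_k\gets C_k+1$ and $N_k\gets N_k+\mathbb I_{\{X_k>Y_k\}}$.
\STATE $R_k\gets1+nN_k/C_k$.
\ENDFOR
\STATE Exchange $Y_i$ and $Y_j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each copy performs a random walk with transition matrix $\bW$. A node of depth $0$ holds the minimum and makes no error, so we consider positive depths.

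\begin{theorem}[Sharp Convergence of Asynchronous \textsc{GoRank}]\label{thm:main}
There is a universal constant $\kappa>0$ such that the following holds for all $k\in[n]$ and all integers $1\le m\le n/2$ and $t\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every dataset with $m_k=m$,
\[
\E|R_k(t)-r_k|\le200\,n\,\Lambda_{k,m}(t).
\]
Moreover, for all $x>0$, with probability at least $1-5e^{-x}$,
\begin{multline}\label{eq:tail}
|R_k(t)-r_k|\le36\,n\beta_{k,m}(t)\\
+27\sqrt{nm\gamma_k(t)\,x}+62\,n\beta_{k,1}(t)\,x .
\end{multline}
\item There are a dataset with $m_k=m$ and an integer $s\in[t,2t]$ such that
\[
\E|R_k(s)-r_k|\ge\kappa\,n\,\Lambda_{k,m}(t).
\]
\end{enumerate}
\end{theorem}

By (b), any bound that is non-increasing in $t$ and valid for all datasets of depth $m$ is at least $\kappa n\Lambda_{k,m}(t)$. Thus there is no network on which the first bound in (a) can be improved, within this class, by more than a universal factor.

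\begin{remark}[Comparison with \eqref{eq:old}]
Lemma~\ref{lem:prop} gives $\Lambda_{k,m}(t)\le2\sqrt{m/(ct)}$, so (a) implies \eqref{eq:old} for all $t$ with a universal constant. The same lemma gives the finer estimate
\[
\E|R_k(t)-r_k|\lesssim\sqrt{\frac{c\tau_k}{n}}\cdot\frac{\sigma_n(r_k)}{\sqrt{ct}}+\frac{n(1+\log m_k)}{ct}.
\]
The leading term gains a factor $\sqrt{n/(c\tau_k)}\ge\sqrt n$ over \eqref{eq:old}, in addition to the removal of the factor $\sqrt n$ hidden there.
\end{remark}

We now prove Theorem~\ref{thm:main} from four lemmas, which are established in the technical appendix. Fix $k$, $m$ and $t$. Put $u=m/n$, and abbreviate $p=p_k$, $\bq=\bq_k(t)$, $\gamma=\gamma_k(t)$, $\beta_j=\beta_{k,j}(t)$ and $\Lambda=\Lambda_{k,m}(t)$. By Lemma~\ref{lem:prop}(b) and the definitions,
\begin{equation}\label{eq:gamma}
\frac{4}{9(1+pt)}\le\gamma\le\beta_1\le\beta_m .
\end{equation}

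Let $\delta(s)$ indicate that $k$ is active at iteration $s$, and let $C(t)=\sum_{s\le t}\delta(s)$. Let $\pi(s)$ be the index of the observation whose copy is at $k$ just before iteration $s$. Define
\[
\bell(t)=\sum_{s=1}^t\delta(s)\Big(\be_{\pi(s)}-\frac{\one_n}{n}\Big),\qquad \by(t)=\frac{\bell(t)}{C(t)},
\]
with $\by(t)=\be_k-\one_n/n$ if $C(t)=0$. Note that $\by(t)$ takes this same value if $C(t)=1$. These vectors sum to zero and do not depend on the data.

With $B=\{l:X_l<X_k\}$, we have $R_k(t)-r_k=n\one_B^\top\by(t)$. One of $B$ and its complement has size $m$; call it $A$. Then
\[
|R_k(t)-r_k|=n|\Delta(t)|,\qquad \Delta(t)=\one_A^\top\by(t)\in[-1,1].
\]
Every set $A$ of size $m$ arises from a dataset of depth $m$: take $B=A$ if $k\notin A$, and $B=[n]\setminus A$ otherwise.

Let $\bet(s)$ be obtained from $\bet(0)=\one_A$ by applying the first $s$ swaps to its coordinates, and let $\xi(s)=\eta_k(s-1)-u$. Then
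\[
S(t):=\one_A^\top\bell(t)=\sum_{s=1}^t\delta(s)\xi(s)=C(t)\Delta(t).
\]

\paragraph{Upper bound} The main step is to control the time average $\bar\xi=t^{-1}\sum_{s=1}^t\xi(s)$. The second lemma accounts for the sampling at activation times.

\begin{lemma}\label{lem:bern}
For $x>0$, with probability at least $1-2e^{-x}$,
\[
|\bar\xi|\le9\beta_m+4\sqrt{u\gamma x}+14\beta_1x .
\]
\end{lemma}

\begin{lemma}\label{lem:sample}
For $x>0$, with probability at least $1-2e^{-x}$,
\[
\frac{|S(t)|}{pt}\le2|\bar\xi|+3\sqrt{\frac{ux}{pt}}+\frac{x}{pt}.
\]
\end{lemma}

To prove \eqref{eq:tail} we may assume $x\ge1$, since otherwise $5e^{-x}>1$. If $pt<8x$, then \eqref{eq:gamma} gives $62\beta_1x\ge62\cdot4/81>1\ge|\Delta(t)|$.

If $pt\ge8x$, then \eqref{eq:gamma} gives $1/(pt)\le3\gamma$, and Chernoff's bound gives $\Prob(C(t)<pt/2)\le e^{-pt/8}\le e^{-x}$. Hence, with probability at least $1-5e^{-x}$,
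\begin{align*}
|\Delta(t)|&\le 2|S(t)|/(pt)\le4|\bar\xi|+6\sqrt{3u\gamma x}+6\gamma x\\
&\le36\beta_m+27\sqrt{u\gamma x}+62\beta_1x=:G(x).
\end{align*}
This is \eqref{eq:tail}. It shows that $|\Delta(t)|$ is stochastically dominated by $G(\log5+\mathcal E)$, where $\mathcal E$ is a standard exponential variable. As $G$ is concave, $\E|\Delta(t)|\le G(1+\log5)\le200\Lambda$, which completes (a). Applying the same domination at a time $s\ge t$ and using monotonicity, we also get
\begin{equation}\label{eq:six}
\E\,\Delta(s)^6\lesssim\Lambda^6\qquad(s\ge t).
\end{equation}

\paragraph{Lower bound} Let $T$ be independent of the algorithm, with $\Prob(T\ge s)=\rho^s$ for integers $s\ge0$, where $\rho=t/(1+t)$. At this random time, the first two moments of $\bell$ can be computed exactly. A subadditivity argument then transfers the information to a deterministic time.

\begin{lemma}\label{lem:geo}
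We have $\E\,\bell(T)=pt\,\bq$ and
\[
\E\|\bell(T)\|^2=pt\Big[2(1+pt)\gamma-1+\frac1n\Big]\ge\frac{(pt)^2\gamma}{2}.
\]
Moreover, $\max_{|A|=m}\E(\one_A^\top\bell(T))^2\ge(pt)^2\Lambda^2/36$.
\end{lemma}

\begin{lemma}\label{lem:window}
Define $a(s)\ge0$ either by $a(s)^2=\E\|\bell(s)\|^2$ or by $a(s)^2=\max_{|A|=m}\E(\one_A^\top\bell(s))^2$. Then some integer $s\in[t,2t]$ satisfies
\[
\frac{a(s)^2}{s^2}\ge\frac{\E\,a(T)^2}{11\,t^2}.
\]
\end{lemma}

If $pt<1$, then $\Prob(C(t)\le1)\ge1/2$ by Markov's inequality. On this event, any $A$ containing $k$ gives $\Delta(t)=1-u\ge1/2$. Since $\Lambda\le3$, part (b) holds with $s=t$.

Suppose that $pt\ge1$. For $s\ge t$, the variable $\zeta=C(s)/(ps)$ satisfies $\E e^\zeta\le\exp(ps(e^{1/(ps)}-1))\le e^{e-1}$, so $\E\zeta^8\lesssim1$. H\"older's inequality with exponents $2,4,4$ therefore gives, for any random variable $V\ge0$,
\begin{equation}\label{eq:holder}
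\E[V^2\zeta^2]\lesssim(\E V)^{1/2}(\E V^6)^{1/4}.
\end{equation}
Lemmas~\ref{lem:geo} and~\ref{lem:window} provide $s\in[t,2t]$ and a set $A$ with
\[
\E[\Delta(s)^2\zeta^2]=\E S(s)^2/(ps)^2\ge\Lambda^2/396 .
\]
By \eqref{eq:holder} and \eqref{eq:six}, $\Lambda^2\lesssim(\E|\Delta(s)|)^{1/2}\Lambda^{3/2}$. Thus $\E|\Delta(s)|\gtrsim\Lambda$, which proves (b). \hfill$\square$

\section{Random Assignments and Exact Constants}\label{sec:exact}

The term $\beta_{k,m}$ reflects the possibility that node $k$ is surrounded by unrepresentative values. It disappears when the data are shuffled, as in the experiments of \cite{async}. The next result also covers i.i.d.\ data from a continuous distribution.

\begin{theorem}[Randomly Assigned Data]\label{thm:random}
Assign the observations to the nodes by a uniform permutation, independent of the edge sequence. Then, for all $k\in[n]$ and $t\ge1$,
\[
\max_{t\le s\le2t}\E|R_k(s)-r_k|\asymp n\sqrt{\gamma_k(t)},
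\]
where the expectation also averages over the assignment. In particular, $\E|R_k(t)-r_k|\lesssim n\sqrt{\tau_k/t}$.
\end{theorem}

For a fixed dataset, the placement of the observations ceases to matter as $t\to\infty$, and the constant can be identified. We compare it with that of synchronous \textsc{GoRank} \cite{sync}, in which every node updates at every iteration:
\[
R_k^{\rm syn}(t)=1+\frac nt\sum_{s=1}^t\mathbb I_{\{X_k>X_{\pi(s)}\}} .
\]

\begin{theorem}[Exact Asymptotics]\label{thm:clt}
Fix a dataset and a node $k$, and let $\phi_k=\phi((r_k-1)/n)$. As $t\to\infty$, $\sqrt t\,(R_k(t)-r_k)$ converges in law to a centered Gaussian with variance $n^2\phi_k^2(2\tau_k-1/p_k)$, and
\[
\sqrt t\;\E|R_k(t)-r_k|\longrightarrow n\phi_k\sqrt{\frac2\pi\Big(2\tau_k-\frac1{p_k}\Big)} .
\]
The same statements hold for $R_k^{\rm syn}$ with $1/p_k$ replaced by $1$.
\end{theorem}

Both theorems are proved in the technical appendix.

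\begin{remark}
Asynchrony lowers the asymptotic variance by exactly $n^2\phi_k^2(1/p_k-1)$. This accounts for the advantage observed in \cite{sync,async}. On the complete graph with uniform edges, $\tau_k=(n-1)/2$ and $p_k=2/n$, so the variance is halved.
\end{remark}

\section{Faster Rates for Rank-based Statistics}\label{sec:stat}

We now apply \eqref{eq:tail} to the estimation of $T_n=\sum_kf(r_k)g(X_k)$ by Algorithm~2 of \cite{async}. That algorithm runs alongside Algorithm~\ref{alg:gorank}. Node $k$ stores a weight $w_k$ and an estimate $Z_k$, both initially zero. After updating its rank, an active node adds $(nf(R_k)-w_k)g(X_k)$ to $Z_k$ and sets $w_k=nf(R_k)$. The two active nodes then replace their estimates by their average.

We assume that $f$ is bounded and that
\begin{equation}\label{eq:flat}
f(x)=f(r)\quad\text{whenever } r\in[n] \text{ and } |x-r|<1/2 .
\end{equation}
The trimmed-mean weight of \textsc{GoTrim} satisfies \eqref{eq:flat} as it stands, because it is a multiple of the indicator of an interval with half-integer endpoints \cite[Lemma~4]{async}. Any other score, including the Wilcoxon score, satisfies it once $R_k$ is rounded to the nearest element of $[n]$.

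\begin{theorem}[Geometric Convergence]\label{thm:stat}
Let $\omega=1/(2500\,n^2\max_k\tau_k)$. For all $k\in[n]$ and $t\ge1$,
\[
\Prob\big(|R_k(t)-r_k|\ge1/2\big)\le5e^{-\omega t}.
\]
Under \eqref{eq:flat}, with $H=n\sup|f|\cdot\max_l|g(X_l)|$,
\[
\E\|\bZ(t)-T_n\one_n\|\le22\,H\,n^{3/2}\,t^2\,e^{-\omega t/2}.
\]
\end{theorem}

The proof is given in the technical appendix.

\section{Examples of Network Topologies}\label{sec:ex}

Consider a vertex-transitive graph with uniform edge sampling. Then $\tau_k$ is the average of $1/\lambda$ over the nonzero eigenvalues $\lambda$ of $\bL$, whereas $1/c$ is the maximum. On the torus of side $N$ in dimension $d\le3$, where $n=N^d$, these eigenvalues are of order $\|\mathbf j\|^2/(nN^2)$, with $\mathbf j$ ranging over the nonzero integer points of $(-N/2,N/2]^d$. Summation gives Table~\ref{tab:ex}.

\begin{table}[htbp]
\centering
\caption{Orders of magnitude for the median observation. The last two columns give the coefficient of $1/\sqrt t$; the factor $\sqrt n$ hidden in \eqref{eq:old} is not counted.}
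\label{tab:ex}
\begin{tabular}{lcccc}
\toprule
Graph & $1/c$ & $\tau_k$ & Bound \eqref{eq:old} & True order\\
\midrule
Complete & $n$ & $n$ & $n^2$ & $n^{3/2}$\\
3D torus & $n^{5/3}$ & $n$ & $n^{7/3}$ & $n^{3/2}$\\
2D torus & $n^2$ & $n\log n$ & $n^{5/2}$ & $n^{3/2}\sqrt{\log n}$\\
Cycle & $n^3$ & $n^2$ & $n^3$ & $n^2$\\
\bottomrule
\end{tabular}
\end{table}

These graphs also separate Theorems~\ref{thm:main} and~\ref{thm:random}. By transitivity, $\|\bq_k(t)\|_1$ is the largest absolute row sum of the symmetric matrix $(\bI+t\bL)^{-1}-\bJ$. It is therefore at least the top eigenvalue $1/(1+ct)$, and $\beta_{k,\lfloor n/2\rfloor}(t)\ge1/(3+3ct)$. So the worst-case error is still of order $n$ at some time of order $1/c$, which is $n^{5/3}$ on the 3D torus. With shuffled data on the same graph, an expected error of $\varepsilon n$ is reached after only $\mathcal O(n/\varepsilon^2)$ iterations.

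\section{Conclusion}

One column of the Laplacian resolvent determines the accuracy of \textit{Asynchronous} \textsc{GoRank} at a node, both in the worst case and for shuffled data. In the long run, the relevant network parameter is the local quantity $\tau_k$, which can be far smaller than the inverse spectral gap. We have not optimized the numerical constants. Our lower bounds concern this particular algorithm, and the best rate achievable by an arbitrary constant-memory protocol is left for future work.

\section{Technical Appendix}

We begin with the properties of the resolvent and then give the deferred proofs. The notation is that of Section~\ref{sec:main}. In addition, $\bQ=(\bI+t\bL)^{-1}$ and $\tQ=\bQ-\bJ$, so that $\tQ$ is positive semidefinite and $\bq=\tQ\be_k$. We write $\E_s$ for expectation given $\bet(0)$ and the first $s$ edges.

\subsection{Preliminary Results}

The variable $T$ has mean $t$ and variance $t(1+t)$. Summing a geometric series gives $\bQ=\E\,\bW^T$, where the exponent is the random time $T$. Hence $\bQ$ is symmetric and doubly stochastic, $\gamma\le1$ and $\beta_m\le2$. By definition,
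\begin{equation}\label{eq:res}
\bq+t\bL\bq=\be_k-\one_n/n .
\end{equation}
If $\mathbf M$ is symmetric with absolute row sums at most $b$, then
\begin{equation}\label{eq:contract}
\|\mathbf M\bx\|_{(j)}\le b\,\|\bx\|_{(j)}\quad\text{for all } j\in[n],
\end{equation}
and its eigenvalues lie in $[-b,b]$. Indeed, $\|\bx\|_{(j)}$ is the maximum of $\bv^\top\bx$ over $\{\|\bv\|_\infty\le1,\ \|\bv\|_1\le j\}$, and $\mathbf M/b$ maps this set into itself.

\begin{lemma}\label{lem:prop}
The resolvent has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\gamma_k(t)$ and $\beta_{k,m}(t)$ are non-increasing in $t$.
\item $(1-1/n)^2/(1+pt)\le\gamma\le\tau_k/t\le1/(ct)$.
\item $\|\bq\|^2+t\,\bq^\top\bL\bq=\gamma$.
\item The absolute row sums of $\tQ$ are at most $6n\beta_1$.
\item $\beta_m\le\min\{\sqrt{m\gamma},\ 2n\gamma,\ (1+\log m)/(ct)\}$.
\end{enumerate}
\end{lemma}

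\begin{proof}
Let $\mu$ be the spectral measure of $\bL$ at the vector $\be_k-\one_n/n$. It is supported on $[c,\infty)$, has mass $1-1/n$, and satisfies
\[
\int\lambda\,d\mu=p,\quad\int\frac{d\mu}{\lambda}=L^+_{kk},\quad\int\frac{d\mu}{1+t\lambda}=\gamma .
\]
This gives the monotonicity of $\gamma_k$ and the upper bounds in (b). The Cauchy--Schwarz inequality gives $(1-1/n)^2\le\gamma\int(1+t\lambda)\,d\mu\le\gamma(1+pt)$, which completes (b).

For $s\ge t$, equation \eqref{eq:res} yields
\[
\bq_k(s)=\Big[\frac ts\bI+\Big(1-\frac ts\Big)(\bI+s\bL)^{-1}\Big]\bq_k(t).
\]
The matrix in brackets is symmetric and stochastic, so \eqref{eq:contract} completes (a). Multiplying \eqref{eq:res} by $\bq^\top$ gives (c).

For (d), we recall a proof of the triangle inequality of \cite{cs}. Let $\theta_i$ be the probability that the walk with matrix $\bW$, started at $i$, visits $k$ by time $T$. The strong Markov property and the lack of memory of $T$ give $Q_{ik}=\theta_iQ_{kk}$ and
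\[
Q_{ij}\ge\theta_iQ_{kj}=\theta_i\theta_jQ_{kk}\ge(\theta_i+\theta_j-1)Q_{kk}.
\]
Subtracting $1/n$, we get $\tilde Q_{ij}\ge q_i+q_j-q_k\ge-3\beta_1$. Each row of $\tQ$ sums to zero, so its absolute sum is twice the sum of its negative parts. This proves (d).

The first bound in (e) follows from $\beta_m\le\sqrt m\|\bq\|$ and (c). For the second, $Q_{ik}\le Q_{kk}$ gives $q_i\le\gamma$ for all $i$; as $\bq$ sums to zero, $\|\bq\|_1\le2n\gamma$. Finally,
\[
\bq=\frac1t\int_0^\infty e^{-s/t}\big(e^{-s\bL}\be_k-\one_n/n\big)\,ds .
\]
The vector in parentheses has $\ell_1$ norm at most $2$ and Euclidean norm at most $e^{-cs}$. Hence $t\beta_m\le\int_0^\infty\min(2,\sqrt m\,e^{-cs})\,ds$. Splitting the integral at $s=(\log m)/(2c)$ gives the third bound.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bern}}

\begin{proof}
We build an exponential supermartingale of product form.

\emph{Step 1: a test function.} Fix $\lambda$ with $0<|\lambda|\le1/(12\beta_1)$. By Lemma~\ref{lem:prop}(d), the absolute row sums of $(\lambda/n)\tQ$ are at most $1/2$. We may therefore define
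\[
\bz=\big(\bI+(\lambda/n)\tQ\big)^{-1}\bq,\qquad\bpsi=\one_n+\lambda\bz .
\]
The Neumann series and \eqref{eq:contract} give $\|\bz\|_{(m)}\le2\beta_m$ and $\|\bz\|_\infty\le2\beta_1$. Thus $5/6\le\psi_i\le7/6$ for all $i$. Since $\tQ$ is positive semidefinite, diagonalizing it gives $0\le z_k\le2\gamma$.

We have $\bJ\bz=0$ and $(\bI+t\bL)\tQ=\bI-\bJ$. Applying $\bI+t\bL$ to the identity $\bz+(\lambda/n)\tQ\bz=\bq$ thus gives $\bz+t\bL\bz+(\lambda/n)\bz=\be_k-\one_n/n$. Equivalently,
\begin{equation}\label{eq:psi}
t\bL\bpsi=\lambda\,(\be_k-\bpsi/n-\bz).
\end{equation}

\emph{Step 2: the supermartingale.} Let $\Psi(\bet)=\prod_i\psi_i^{\eta_i}$. A swap on $\{i,j\}$ multiplies $\Psi$ by
\[
\Big(\frac{\psi_j}{\psi_i}\Big)^{\eta_i-\eta_j}\le1+\eta_i\Big(\frac{\psi_j}{\psi_i}-1\Big)+\eta_j\Big(\frac{\psi_i}{\psi_j}-1\Big).
\]
This is an equality unless $\eta_i=\eta_j=1$, in which case it follows from $b+1/b\ge2$ for $b>0$. Averaging over the edge, we obtain
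\[
\frac{\E_s\Psi(\bet(s+1))}{\Psi(\bet(s))}\le1-U(\bet(s))\le e^{-U(\bet(s))},
\]
where, by \eqref{eq:psi},
\[
U(\bet)=\sum_i\eta_i\frac{(\bL\bpsi)_i}{\psi_i}=\frac\lambda t\Big(\frac{\eta_k}{\psi_k}-u-\sum_i\frac{\eta_iz_i}{\psi_i}\Big).
\]
Hence $\Psi(\bet(s))\exp\big(\sum_{s'<s}U(\bet(s'))\big)$ is a positive supermartingale. By Markov's inequality, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:event}
\log\Psi(\bet(t))-\log\Psi(\bet(0))+\sum_{s=0}^{t-1}U(\bet(s))\le x .
\end{equation}

\emph{Step 3: conclusion.} For any configuration $\bet$ with $m$ ones, both $|\log\Psi(\bet)|$ and $|\lambda\sum_i\eta_iz_i/\psi_i|$ are at most $\frac65|\lambda|\,\|\bz\|_{(m)}\le\frac{12}5|\lambda|\beta_m$. So \eqref{eq:event} implies
\[
\lambda\Big(\frac{\bar\xi+u}{\psi_k}-u\Big)\le x+\frac{36}5|\lambda|\beta_m .
\]
Multiply by $\psi_k/|\lambda|$ and use $\psi_k=1+\lambda z_k\le7/6$ and $z_k\le2\gamma$:
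\[
\operatorname{sign}(\lambda)\,\bar\xi\le2|\lambda|u\gamma+\frac{7x}{6|\lambda|}+9\beta_m .
\]
Take $|\lambda|=\min\{1/(12\beta_1),\sqrt{x/(u\gamma)}\}$. The right-hand side is then at most $9\beta_m+4\sqrt{u\gamma x}+14\beta_1x$. A union bound over the two signs finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample}}

\begin{proof}
The variable $\xi(s)$ is determined by the first $s-1$ edges. It satisfies $|\xi(s)|\le1$ and $\xi(s)^2\le\eta_k(s-1)+u=\xi(s)+2u$. For $0<|\theta|\le1$, the inequality $e^b\le1+b+b^2$ on $[-1,1]$ gives
\begin{align*}
\E_{s-1}e^{\theta\delta(s)\xi(s)}&=1+p\big(e^{\theta\xi(s)}-1\big)\\
&\le\exp\big(p\theta\xi(s)+p\theta^2(\xi(s)+2u)\big).
\end{align*}
By successive conditioning and Markov's inequality, with probability at least $1-e^{-x}$ we have $\theta S(t)\le pt\,\theta\bar\xi+pt\,\theta^2(\bar\xi+2u)+x$. On this event,
\[
\operatorname{sign}(\theta)\frac{S(t)}{pt}\le2|\bar\xi|+2|\theta|u+\frac{x}{|\theta|pt}.
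\]
Take $|\theta|=\min\{1,\sqrt{x/(upt)}\}$ and both signs.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:geo}}

\begin{proof}
The index $\pi(s)$ has law $\bW^{s-1}\be_k$ and is independent of $\delta(s)$. Since $\sum_{d\ge0}\rho^{d+1}(\bW^d-\bJ)=t\tQ$,
\[
\E\,\bell(T)=p\sum_{s\ge1}\rho^s(\bW^{s-1}-\bJ)\be_k=pt\,\bq .
\]
Next,
\[
\|\bell(T)\|^2=\sum_{s,s'=1}^T\delta(s)\delta(s')\Big(\mathbb I_{\{\pi(s)=\pi(s')\}}-\frac1n\Big).
\]
The diagonal terms contribute $pt(1-1/n)$ in expectation. Consider $s'=s+d+1$ with $d\ge0$. If edge $\{k,j\}$ is active at iteration $s$, then copy $\pi(s)$ moves to $j$, and $\pi(s')=\pi(s)$ exactly when that copy is at $k$ after $d$ further steps. The term $(s,s')$ therefore has expectation $p\sum_jp_{kj}(\bW^d-\bJ)_{jk}$. It appears in the sum with probability $\rho^{s+d+1}$. As $\sum_{s\ge1}\rho^s=t$, we obtain
\[
\E\|\bell(T)\|^2=pt(1-1/n)+2pt^2\sum_jp_{kj}q_j .
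\]
The $k$-th coordinate of \eqref{eq:res} reads $t\sum_jp_{kj}q_j=(1+pt)\gamma-(1-1/n)$, which gives the stated identity. The inequality follows because $1-1/n\le\frac32(1+pt)\gamma$, by Lemma~\ref{lem:prop}(b) and $n\ge3$.

Define $D\ge0$ by $(ptD)^2=\max_{|A|=m}\E(\one_A^\top\bell(T))^2$. If $A$ is a uniform set of size $m$ and $\bx$ sums to zero, then
\[
\E(\one_A^\top\bx)^2=\frac{m(n-m)}{n(n-1)}\|\bx\|^2\ge\frac u2\|\bx\|^2 .
\]
Hence $D\ge\sqrt{u\gamma}/2$.

Jensen's inequality also gives $D\ge\max_{|A|=m}|\one_A^\top\bq|$. Among the $m$ coordinates of $\bq$ that are largest in absolute value, those of one sign form a set $A_0$, of size $j\le m$, with $|\one_{A_0}^\top\bq|\ge\beta_m/2$. Complete $A_0$ uniformly at random to a set $A$ of size $m$. As $\bq$ sums to zero,
\[
|\E\,\one_A^\top\bq|=\frac{n-m}{n-j}\,|\one_{A_0}^\top\bq|\ge\frac{\beta_m}4 .
\]
Thus $D\ge\beta_m/4$. Together, the two bounds give $\Lambda\le6D$.
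\end{proof}

\subsection{Proof of Lemma~\ref{lem:window}}

\begin{proof}
Given the first $s$ edges, $\bell(s+s')-\bell(s)$ has the law of $\bell(s')$ with its coordinates permuted by a fixed permutation. The Euclidean norm and the family of sets of size $m$ are both invariant under permutations. Minkowski's inequality therefore gives, for either definition of $a$,
\[
|a(s+s')-a(s)|\le a(s').
\]
Let $b=\max_{t\le s\le2t}a(s)/s$. Every integer $s\ge t$ is a sum of integers in $[t,2t]$, so $a(s)\le bs$ for $s\ge t$. For any $s\ge0$, it follows that $a(s)\le a(s+t)+a(t)\le b(s+2t)$. Consequently,
\[
\E\,a(T)^2\le b^2\big(t(1+t)+9t^2\big)\le11\,b^2t^2. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:random}}

\begin{proof}
\emph{Step 1: averaging over the assignment.} Only the order of the data matters, so we may take the $X_l$ i.i.d.\ uniform on $[0,1]$. Condition on the edges and write $\by=\by(s)$. The normalized error $(R_k(s)-r_k)/n$ equals
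\[
V=\sum_{l\ne k}y_l\big(\mathbb I_{\{X_l<X_k\}}-X_k\big)-X_ky_k .
\]
Given $X_k$, the terms of the sum are independent, centered and bounded by $|y_l|$. Thus $\E V^2=\frac16\sum_{l\ne k}y_l^2+\frac13y_k^2$ and $\E V^4\lesssim\|\by\|^4$. Since $(\E V^2)^{3/2}(\E V^4)^{-1/2}\le\E|V|\le(\E V^2)^{1/2}$ when $\by\neq0$, we have $\E|V|\asymp\|\by\|$. Removing the conditioning,
\begin{equation}\label{eq:khin}
\E|R_k(s)-r_k|\asymp n\,\E\|\by(s)\| .
\end{equation}

\emph{Step 2: a sixth moment.} We claim that
\begin{equation}\label{eq:ysix}
\E\|\by(t)\|^6\lesssim\gamma^3 .
\end{equation}
We always have $\|\by(t)\|\le1$. By \eqref{eq:gamma}, we may therefore assume $pt\ge1$, and then $1/(pt)\lesssim\gamma$.

For this step, let $\bet(0)$ consist of i.i.d.\ uniform signs, independent of the edges. Put $\xi(s)=\eta_k(s-1)-\one_n^\top\bet(0)/n$ and $F(s)=\bq^\top\bet(s)$. By \eqref{eq:res},
\[
\E_{s-1}F(s)=F(s-1)-\big(\xi(s)-F(s-1)\big)/t .
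\]
Summing over $s$ gives a decomposition of Kipnis--Varadhan type \cite{kv}:
\[
\frac{\bet(0)^\top\bell(t)}{pt}=F(0)-F(t)+\frac1t\sum_{s=0}^{t-1}F(s)+\sum_{s=1}^tD(s),
\]
with martingale differences
\[
D(s)=\frac{(\delta(s)-p)\xi(s)}{pt}+F(s)-\E_{s-1}F(s).
\]
Each $\bet(s)$ consists of i.i.d.\ signs, so Khintchine's inequality and Lemma~\ref{lem:prop}(c) give $\E F(s)^6\lesssim\|\bq\|^6\le\gamma^3$.

A swap on $\{i,j\}$ changes $F$ by at most $2|q_i-q_j|$. By Lemma~\ref{lem:prop}(c) again,
\begin{gather*}
|D(s)|\le2/(pt)+8\|\bq\|\lesssim\sqrt\gamma,\\
\Sigma:=\sum_{s=1}^t\E_{s-1}D(s)^2\le\frac8{pt}+8t\,\bq^\top\bL\bq\lesssim\gamma .
\end{gather*}
The Burkholder--Rosenthal inequality \cite[Theorem~2.11]{hh} states that $\E(\sum_sD(s))^6\lesssim\E\Sigma^3+\E\max_sD(s)^6$, and the right-hand side is $\lesssim\gamma^3$. With Jensen's inequality over the signs, we conclude that
\[
\E\|\bell(t)\|^6\le\E\big(\bet(0)^\top\bell(t)\big)^6\lesssim(pt)^6\gamma^3 .
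\]
Finally, $\|\by(t)\|\le2\|\bell(t)\|/(pt)$ unless $C(t)<pt/2$. That event has probability at most $e^{-pt/8}\lesssim(pt)^{-3}\lesssim\gamma^3$. This proves \eqref{eq:ysix}.

\emph{Step 3: conclusion.} By \eqref{eq:ysix} and monotonicity, $\E\|\by(s)\|^6\lesssim\gamma^3$ for all $s\ge t$. With \eqref{eq:khin}, this gives the upper bound.

For the lower bound, if $pt<1$ then $\|\by(t)\|^2=1-1/n$ with probability at least $1/2$, which suffices since $\gamma\le1$. If $pt\ge1$, Lemmas~\ref{lem:geo} and~\ref{lem:window} give $s\in[t,2t]$ with $\E[\|\by(s)\|^2\zeta^2]\ge\gamma/22$. Then \eqref{eq:holder} yields $\E\|\by(s)\|\gtrsim\sqrt\gamma$. The last assertion of the theorem follows from Lemma~\ref{lem:prop}(b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:clt}}

\begin{proof}
The case $m_k=0$ is trivial. Otherwise let $m=m_k$ and $\bet(0)=\one_A$ as in Section~\ref{sec:main}, so that $\phi_k^2=u(1-u)$. Put $\bv=\bL^+\be_k$. Since $\bL\bv=\be_k-\one_n/n$, the variables
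\[
D(s)=\delta(s)\xi(s)+p\,\bv^\top\big(\bet(s)-\bet(s-1)\big)
\]
are bounded martingale differences, and $S(t)-\sum_{s\le t}D(s)$ is bounded uniformly in $t$.

As $\mathcal G$ is connected, $\bet$ is an irreducible Markov chain on the sets of size $m$, with uniform invariant law. By the ergodic theorem, $t^{-1}\sum_{s\le t}\E_{s-1}D(s)^2$ converges almost surely to the value $\nu$ of $\E D(1)^2$ under a uniform start. Under the uniform law, for $i\ne j$ and $l\ne k$,
\[
\tfrac12\E(\eta_i-\eta_j)^2=\E[(\eta_k-u)(\eta_k-\eta_l)]=\frac{n\phi_k^2}{n-1}=:b .
\]
A swap on $\{i,j\}$ changes $\bv^\top\bet$ by $-(v_i-v_j)(\eta_i-\eta_j)$. Expanding the square,
\begin{align*}
\nu&=p\phi_k^2+2p^2b\,\bv^\top\bL\bv-2pb\,(\bL\bv)_k\\
&=p^2\phi_k^2\,(2\tau_k-1/p).
\end{align*}
For bounded martingale differences, convergence of the averaged conditional variances to a constant $\nu$ implies that $t^{-1/2}\sum_{s\le t}D(s)$ converges in law to $\mathcal N(0,\nu)$ \cite[Corollary~3.1]{hh}. Since $C(t)/t\to p$ almost surely, $\sqrt t\,\Delta(t)$ converges in law to $\mathcal N(0,\nu/p^2)$. Now $R_k(t)-r_k=\pm n\Delta(t)$ with a sign that does not depend on $t$, so the first claim follows. By \eqref{eq:six} and Lemma~\ref{lem:prop}(b) and (e), $\sqrt t\,\Delta(t)$ is bounded in $L^6$. Its first absolute moment therefore converges too.

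For the synchronous algorithm, the error is $\pm n\bar\xi$. Repeat the argument with $D(s)=\xi(s)+\bv^\top(\bet(s)-\bet(s-1))$. By exchangeability, edges not containing $k$ contribute nothing to the cross term. Hence
\[
\nu=\phi_k^2+2b\,\bv^\top\bL\bv-2b\,(\bL\bv)_k=\phi_k^2(2\tau_k-1).
\]
Uniform integrability now follows from Lemma~\ref{lem:bern}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stat}}

\begin{proof}
For the first claim, we may assume $m_k\ge1$ and $x:=\omega t\ge1$. Lemma~\ref{lem:prop} gives $n^2\gamma\le n^2\gamma x\le1/2500$ and $\beta_1\le\beta_m\le2n\gamma$. The right-hand side of \eqref{eq:tail} is then at most $196/2500+27/\sqrt{5000}<1/2$.

For the second claim, we first compare $\omega$ with the other rates. Letting $t\to\infty$ in Lemma~\ref{lem:prop}(b) gives $p_k\ge4/(9\tau_k)\ge\omega$. Also $1/c\le\operatorname{tr}\bL^+\le n\max_k\tau_k$, so $c\ge4\omega$. Finally, $c\le\operatorname{tr}\bL/(n-1)\le1$.

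Let $t_0=\lceil t/2\rceil$. Let $\mathcal B$ be the event that some node has not been active by iteration $t_0$, or that $|R_k(s)-r_k|\ge1/2$ for some $k$ and some $s\in[t_0,t]$. A union bound gives
\[
\Prob(\mathcal B)\le ne^{-\omega t_0}+5nt\,e^{-\omega t_0}\le6nt\,e^{-\omega t/2}.
\]
Each iteration increases $\|\bZ\|_\infty$ by at most $2H$, and $|T_n|\le H$. Hence $\|\bZ(t)-T_n\one_n\|\le3Ht\sqrt n$, and $\mathcal B$ contributes at most $18Hn^{3/2}t^2e^{-\omega t/2}$ to the expected error.

The algorithm preserves the identity $\sum_kZ_k=\sum_kw_kg(X_k)$. Outside $\mathcal B$, condition \eqref{eq:flat} gives $w_k=nf(r_k)$ for all $k$ throughout $[t_0,t]$. So, outside $\mathcal B$,
\[
\bZ(t)-T_n\one_n=\mathbf P(\bI-\bJ)\bZ(t_0),
\]
where $\mathbf P$ is the product of the last $t-t_0$ averaging matrices and is independent of $\bZ(t_0)$. Each averaging matrix is an orthogonal projection with mean $\bI-\bL/2$. It therefore contracts the expected squared norm of a zero-sum vector by a factor $1-c/2$, as in \cite{boyd}. The complement of $\mathcal B$ thus contributes at most
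\[
2Ht\sqrt n\;e^{-c(t-1)/8}\le4Ht\sqrt n\;e^{-\omega t/2}.
\]
Adding the two contributions proves the theorem.
\end{proof}

\end{document}
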